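# Mean-field behavior without total mixing: stationary pairwise interaction systems on directed networks with a bounded limit kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Como, Fagnani, and Zampieri proved that, on asymptotically totally mixing networks, the stationary distributions of pairwise interaction models concentrate where the derivative of a mean-field Lyapunov function vanishes. We ask which other directed networks have this property for all models with irreducible mutations. We answer the question for networks whose normalized adjacency matrices converge in cut norm to a bounded kernel satisfying a uniform connectivity condition. The property holds if and only if the kernel is *collapsible*, meaning that it is block triangular, with arbitrarily small diagonal blocks, along a chain of invariant σ-algebras. Equivalently, all bounded solutions of polynomial systems $z=f(Kz)$ are constant. For every other such kernel, we construct an ergodic model whose mean-field equilibrium is globally exponentially stable and whose stationary population state stays away from it. Total mixing is not necessary, and reversing all links can destroy the property.

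## I. Introduction

In a pairwise interaction network (PIN) model, agents change state by mutating or by reacting to a randomly chosen neighbor. On a large complete graph, the fractions of agents in the various states follow a mean-field ordinary differential equation (ODE) over bounded horizons [2], and the limit points of their stationary laws are invariant for that ODE [3]. Como, Fagnani, and Zampieri [1] proved a stationary concentration theorem, based on mean-field Lyapunov functions, for all *asymptotically totally mixing* (ATM) networks.

Over bounded horizons, this hypothesis is the right one. Keliger [4] showed that, on undirected graphs, the mean-field ODE is accurate for all models and initial conditions exactly when the graphs are quasi-random, which is the ATM property. Spectral sufficient conditions appear in [5], and more recent work treats limits on dense graphs [6] and steady-state errors of heterogeneous mean-field models [7]. In stationarity, however, the initial condition cannot be chosen to expose the structure of the network. The dynamics have to find that structure and maintain it against mutations.

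In this paper, we determine when they can do so. We consider directed networks, possibly sparse, that have a bounded limit kernel. The ATM networks are those whose kernel is constant. We introduce *collapsible* kernels and extend the theorem of [1] to them, for models with irreducible mutations. Our main result is the converse for connected kernels. If such a kernel is not collapsible, then the mean-field prediction fails for an ergodic model with a globally exponentially stable ODE.

The criterion is not spectral. We give a network with three blocks that satisfies it, while the network with all links reversed does not. On both limit kernels, the random walk mixes perfectly in two steps. The failure therefore does not require the nontrivial eigenvalue behind Turing instabilities on networks [8], [9].

Several ideas come from elsewhere. For finitely many blocks, collapsibility reduces to a row-merging rule that Mossel and Peres [10, Theorem 2.1] found for a different problem, reconstruction on trees. They also observed that this rule is stronger than the vanishing of the second eigenvalue. Invariant σ-algebras of kernels, and the Stone–Weierstrass argument for tree functions, are used as in Grebík and Rocha [11]. Our algebraic criterion is a nonlinear analogue of Ringrose's triangular form [12], and its proof adapts Lomonosov's fixed point argument [13]. The final comparison of entrance and exit probabilities follows the approach of Freidlin and Wentzell [14].

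Section II recalls the model, Section III states the results, and Section IV gives examples. Section V contains the proofs, and Section VI concludes. Two technical lemmas are proved in the Appendices.

**Notation.** We write $\mathcal P(\mathcal A)$ for the probability simplex over a finite set $\mathcal A$, and $|\cdot|$ for the Euclidean norm. For functions on $[0,1]$, $\|\cdot\|$ is the $L^2$ norm, and the same symbol denotes the operator norm. For vector-valued functions, $\|\cdot\|_\infty$ is the largest sup norm of a coordinate, and scalar operators act coordinatewise. All σ-algebras are complete sub-σ-algebras of the Lebesgue σ-algebra $\mathcal B$, and $E_{\mathcal F}$ is conditional expectation.

## II. PIN models and problem description

Let $\mathcal G_n$ be a directed graph on $\{1,\dots,n\}$ with $m\ge1$ links and no self-loops. A PIN model [1] with parameters $(\mathcal A,\rho,P,\phi)$ is the following Markov chain on $\mathcal A^n$.

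- With probability $1-\rho$, a uniformly chosen agent moves from its state $i$ to state $j$ with probability $P_{ij}$.
- With probability $\rho$, a link $(u,v)$ is chosen uniformly. If $u$ is in state $i$ and $v$ in state $\ell$, then $u$ moves to $j$ with probability $\phi_{ij}(\ell)$.

We call the model *noisy* if $\rho<1$ and $P$ is irreducible. It then has a unique stationary distribution $\mu_n$. The *type* $\theta(\mathbf x)\in\mathcal P(\mathcal A)$ of a configuration $\mathbf x$ is its vector of state frequencies. With
$$\Lambda(y)=(1-\rho)(P^\top-I)+\rho\sum_{\ell}y_\ell\,(\phi(\ell)^\top-I),$$
the mean-field ODE is
$$\dot\theta=\overline D(\theta):=\Lambda(\theta)\theta .\tag{1}$$
A *mean-field Lyapunov function* is a function $V$ with $\nabla V\cdot\overline D\le0$ on $\mathcal P(\mathcal A)$.

The total mixing gap is
$$W_{\mathcal G_n}=\max_{\mathcal S\cap\mathcal S'=\emptyset}\left|\frac{|\mathcal E_{\mathcal S\mathcal S'}|}{m}-\frac{|\mathcal S||\mathcal S'|}{n(n-1)}\right|,$$
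where $\mathcal E_{\mathcal S\mathcal S'}$ is the set of links from $\mathcal S$ to $\mathcal S'$. A *network* is a sequence $(\mathcal G_n)$, and it is ATM if $W_{\mathcal G_n}\to0$. By [1, Theorem 1], on an ATM network every class-$\mathcal C^2$ mean-field Lyapunov function satisfies
$$\lim_{n\to\infty}\mu_n\{\mathbf x:\nabla V(\theta(\mathbf x))\cdot\overline D(\theta(\mathbf x))>-\delta\}=1\qquad\forall\delta>0.\tag{2}$$
Our problem is to find the networks on which (2) holds for every noisy model and every such $V$.

## III. Main results

### A. Limit kernels

A *kernel* is a bounded measurable function $K:[0,1]^2\to\mathbb R_+$ with integral one. It acts by $Kh(s)=\int K(s,s')h(s')\,ds'$. This operator is Hilbert–Schmidt on $L^2$ and bounded from $L^1$ to $L^\infty$.

Assign to agent $u$ the interval $I_u=((u-1)/n,u/n]$. Let $K_n$ equal $n^2/m$ on $I_u\times I_v$ if $(u,v)$ is a link, and zero otherwise.

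**Definition 1.** A network has *limit kernel* $K$ if
$$\sup_{A,B}\left|\int_{A\times B}(K_n-K)\right|\to0,$$
or equivalently $\|K_n-K\|_{L^\infty\to L^1}\to0$. A kernel is *connected* if, for some $l$, the kernel of $K+K^2+\dots+K^l$ is bounded away from zero.

A network is ATM exactly when it has limit kernel $1$. To pass from disjoint to overlapping sets, split their intersection at random.

Every kernel is a limit kernel. Draw links independently, with probabilities $d_n/n$ times the averages of $K$ over $I_u\times I_v$, where $d_n\to\infty$ and $d_n\le n/\|K\|_\infty$. Bernstein's inequality and a union bound over the $4^n$ pairs of sets give almost sure convergence.

### B. Collapsible kernels

A σ-algebra $\mathcal F$ is *invariant* if $KL^2(\mathcal F)\subseteq L^2(\mathcal F)$. This generalizes an equitable partition of a graph [11].

**Definition 2.** A kernel is *collapsible* if, for every $\eta>0$, there are invariant σ-algebras
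$$\mathcal B=\mathcal F_0\supseteq\mathcal F_1\supseteq\dots\supseteq\mathcal F_k,$$
with $\mathcal F_k$ trivial, such that
$$\|(I-E_{\mathcal F_{j+1}})KE_{\mathcal F_j}\|<\eta,\qquad 0\le j<k.\tag{3}$$

**Definition 3.** A *pattern* is a bounded measurable function $z:[0,1]\to\mathbb R^d$, for some $d$, such that $z=f(Kz)$ almost everywhere for a polynomial map $f:\mathbb R^d\to\mathbb R^d$.

**Theorem 1.** *A kernel is collapsible if and only if all its patterns are constant.*

*Proof:* See Section V-A. ∎

### C. Stationary distributions

**Theorem 2.** *Consider a noisy PIN model on a network with a collapsible limit kernel. Every weak limit point of the laws of $\theta(\mathbf x)$ under $\mu_n$ is invariant for (1). In particular, (2) holds for every class-$\mathcal C^1$ mean-field Lyapunov function.*

*Proof:* See Section V-B. ∎

**Theorem 3.** *Let $K$ be a connected kernel that is not collapsible. There are a noisy PIN model, a point $\theta^*$, and $\kappa>0$, all depending only on $K$, such that:*

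1. *$\theta^*$ is globally exponentially stable for (1), and there is a smooth $V\ge0$ with $\nabla V(\theta)\cdot\overline D(\theta)\le-|\theta-\theta^*|^2$;*
2. *on every network with limit kernel $K$,*
$$\lim_{n\to\infty}\mu_n\{\mathbf x:|\theta(\mathbf x)-\theta^*|\ge\kappa\}=1.$$

*Proof:* See Sections V-C to V-F. ∎

For this model, the probability in (2) tends to zero when $\delta=\kappa^2$. This gives the characterization.

**Corollary 1.** *On a network with a connected limit kernel $K$, (2) holds for all noisy PIN models and all class-$\mathcal C^2$ mean-field Lyapunov functions if and only if $K$ is collapsible.*

**Remark 1.** Theorem 3 needs some connectivity assumption. The kernel of two disjoint complete graphs of equal order is not collapsible, because the indicator of one half is a pattern. Yet each half is ATM, so the type concentrates at $\theta^*$ whenever item 1 holds.

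## IV. Examples of applications

### A. Block networks

Suppose that $K$ is constant on the products of the blocks $A_1,\dots,A_d$ of a partition into sets of positive measure. Let $Q_{ij}$ be the value of $K\mathbf 1_{A_j}$ on $A_i$. If two rows of $Q$ coincide, *merge* the two blocks by deleting one of these rows and adding the corresponding columns. Repeat until all rows differ.

**Proposition 1.** *A block kernel is collapsible if and only if merging ends with one block.*

*Proof:* Every partition produced generates an invariant σ-algebra. The left side of (3) is zero for the passage from $\mathcal B$ to the initial partition, and for every merger. This proves sufficiency.

If at least two blocks remain, let $z$ be the vector of their indicators. The values of $Kz$ are the distinct rows of the final matrix. Polynomial interpolation gives $z=f(Kz)$, and Theorem 1 applies. ∎

**Example 1 (reversing the links).** Take three equal blocks, on which $K$ has the values
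$$\frac12\begin{pmatrix}3&1&2\\3&1&2\\0&4&2\end{pmatrix}.$$
After the first two blocks are merged, both rows of $Q$ are $(2/3,1/3)$. Hence Theorem 2 applies, although the zero entry gives $\liminf W_{\mathcal G_n}\ge1/9$.

Reversing all links transposes the matrix. Its rows are then distinct. Both kernels have square identically $1$, so both are connected, and Theorem 3 applies to the reversed network. The two networks have the same eigenvalues, singular values, and total mixing gap.

### B. General kernels

**Example 2 (undirected networks).** An eigenfunction with a nonzero real eigenvalue is a pattern. By the spectral theorem, the only symmetric collapsible kernel is therefore $1$. Among undirected networks with a connected limit kernel, the hypothesis of [1] is thus necessary.

**Example 3 (no rows to merge).** On $[-1,1]$ with normalized Lebesgue measure, let
$$K(s,s')=1+\tfrac12\operatorname{sgn}(ss')\mathbf 1\{|s'|<|s|\}.$$
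All rows are distinct. Let $\mathcal F_t$ be generated by the measurable subsets of $\{|s|>t\}$. For $h\in L^2(\mathcal F_t)$,
$$Kh(s)=\int h+\tfrac12\operatorname{sgn}(s)\int_{t<|s'|<|s|}\operatorname{sgn}(s')h(s').$$
Thus $\mathcal F_t$ is invariant, and $\|(I-E_{\mathcal F_{t'}})KE_{\mathcal F_t}\|\le(t'-t)/2$ for $t'>t$. The kernel is collapsible, so row merging alone does not describe the general case.

## V. Proofs of the main results

A *tree polynomial* in $y=(y_1,\dots,y_d)$ is an expression built from the $y_i$ and real constants by sums, products, and applications of $K$. It is $L^2$-continuous on uniformly bounded sets of functions.

For bounded $y$, let $\mathcal I(y)$ be the σ-algebra generated by the tree polynomials in $y$. These form a unital algebra of bounded functions, so they are dense in $L^2(\mathcal I(y))$. Hence $\mathcal I(y)$ is the smallest invariant σ-algebra for which $y$ is measurable.

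### A. Proof of Theorem 1

Let $K$ be collapsible, and let $z=f(Kz)$ be a pattern. Let $L$ be a Lipschitz constant of $f$ on a ball containing the values of $Kz$. Take a chain (3) with $L\eta<1$, and write $E_j=E_{\mathcal F_j}$. Invariance gives $(I-E_{j+1})KE_{j+1}=0$. If $z$ is $\mathcal F_j$-measurable, then
$$\|z-E_{j+1}z\|\le\|f(Kz)-f(E_{j+1}Kz)\|\le L\eta\|z-E_{j+1}z\|.$$
So $z$ is $\mathcal F_{j+1}$-measurable, and by induction it is constant.

Conversely, suppose that $K$ is not collapsible. Since $(1,K1)$ is a pattern, we may assume $K1=1$. Call a σ-algebra *reachable* if it ends a finite decreasing chain of invariant σ-algebras that starts at $\mathcal B$ and satisfies (3). Fix $\eta$ for which the trivial σ-algebra is not reachable.

If reachable σ-algebras $\mathcal H_k$ decrease to $\mathcal H$, then $\mathcal H$ is invariant, and compactness of $K$ gives
$$\|(I-E_{\mathcal H})KE_{\mathcal H_k}\|\le\|K(E_{\mathcal H_k}-E_{\mathcal H})\|\to0.$$
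Thus $\mathcal H$ is reachable. By separability of $L^2$, the intersection of a totally ordered family is the intersection of a decreasing sequence from that family. Zorn's lemma therefore gives a minimal reachable $\mathcal F$, which is nontrivial.

Choose an orthonormal tuple $h=(h_1,\dots,h_d)$ in $L^2(\mathcal F)$ such that the projection $\Pi$ onto its span satisfies $\|K(E_{\mathcal F}-\Pi)\|<\eta/2$. Let $\mathcal D$ be the closed ball in $L^2(\mathcal F)^d$ with center $h$ and radius $\eta/(2\|K\|)$. For $x\in\mathcal D$, put $\mathcal H=\mathcal I(Kx)\subseteq\mathcal F$. Then
$$\|(I-E_{\mathcal H})K\Pi\|\le\|(I-E_{\mathcal H})Kh\|\le\|K(h-x)\|\le\eta/2.$$
So $\mathcal H$ is reachable, and minimality gives $\mathcal I(Kx)=\mathcal F$. In particular, no element of $\mathcal D$ is constant.

The set $K\mathcal D$ is convex, compact, and uniformly bounded. For each $y\in K\mathcal D$, some tuple of tree polynomials maps $y$, and hence a neighborhood of $y$ in $K\mathcal D$, into $\mathcal D$. Take a finite subcover, with tuples $g_i$ and a subordinate partition of unity $\omega_i$. By Schauder's theorem, the self-map
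$$y\mapsto K\sum_i\omega_i(y)g_i(y)$$
of $K\mathcal D$ has a fixed point. Freezing the weights there gives a tuple $g$ of tree polynomials and $x\in\mathcal D$ with $x=g(Kx)$.

Append to $x$ the values of all subexpressions of $g(Kx)$ to which $K$ is applied. Each coordinate of the resulting vector $z$ is an ordinary polynomial in $Kz$. Thus $z$ is a nonconstant pattern. ∎

### B. Profile dynamics and proof of Theorem 2

A *profile* is a measurable map $p:[0,1]\to\mathcal P(\mathcal A)$. The profile of a configuration $\mathbf x$ equals the point mass at $\mathbf x_u$ on $I_u$, and its integral is $\theta(\mathbf x)$. The set $\mathscr P$ of profiles is compact in the weak $L^2$ topology. We metrize it by
$$|p-p'|_*=\sum_{i\ge1}2^{-i}|\langle h_i,p-p'\rangle|,$$
where the $h_i$ have dense span and $|h_i|\le1$ pointwise.

By the update rule, $n$ times the expected increment of the profile is $\Lambda(K_np)p$. Uniformly over configurations, this is within $o(1)$ in $L^1$ of the vector field
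$$\dot p=F(p):=\Lambda(Kp)p.\tag{4}$$
The field is locally Lipschitz on $L^\infty$. It preserves profiles, because $\Lambda(y)^\top$ is a Markov generator for $y\ge0$. Let $\varphi_t$ be its semiflow. We use the following version of the classical approximation argument [2], [3].

**Lemma 1.** *Fix any PIN model and a kernel $K$.*

1. *Each $\varphi_t$ is continuous on $\mathscr P$.*
2. *For $T,\delta>0$ there are $\delta',c,n_0>0$ with the following property. Let $p(k)$ be the profiles of any adapted process on $\mathcal A^n$, $n\ge n_0$, that changes at most one agent per step and satisfies*
$$\big\|n\,\mathbb E[p(k+1)-p(k)\mid\text{past}]-F(p(k))\big\|_1\le\delta'.$$
*Then, with probability at least $1-e^{-cn}$, we have $|p(k)-\varphi_{k/n}p(0)|_*\le\delta$ for all $k\le nT$.*
3. *On a network with limit kernel $K$, every limit point of stationary laws of the profile is invariant for $\varphi$.*

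*Proof:* See Appendix A. ∎

*Proof of Theorem 2:* An invariant law for $\varphi$ is supported on $\bigcap_t\varphi_t\mathscr P$. By compactness, each point of this set lies on a solution $p:\mathbb R\to\mathscr P$ of (4). We show that every such solution is spatially constant.

The trivial σ-algebra is invariant, so $K1=1$. For $y\in\mathcal P(\mathcal A)$ we have $\Lambda(y)+I\ge(1-\rho)P^\top$ entrywise. The unit-time propagator of any equation $\dot h=\Lambda(y(t))h$, with $y(t)\in\mathcal P(\mathcal A)$, thus dominates the positive matrix $e^{-1}\exp((1-\rho)P^\top)$. Hence zero-sum solutions decay exponentially, uniformly in the input $y(\cdot)$.

Take a chain (3), and suppose that $p(t)$ is $\mathcal F_j$-measurable for all $t$. Put $h=(I-E_{j+1})p$ and $\bar y=E_{j+1}Kp$. Then
$$\dot h=\Lambda(\bar y)h+(I-E_{j+1})\big[(\Lambda(Kp)-\Lambda(\bar y))p\big].$$
Both $h$ and the last term are pointwise zero-sum. Moreover, $Kp-\bar y=(I-E_{j+1})KE_jh$ has norm at most $\eta\|h\|$. Variation of constants from time $-\infty$ gives
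$$\sup_t\|h(t)\|\le C\eta\sup_t\|h(t)\|,$$
where $C$ depends only on the model. If $\eta<1/C$, then $h=0$. Induction on $j$ shows that $p$ is spatially constant.

On constant profiles, (4) is (1), so Lemma 1 gives the first assertion. An invariant law $\nu$ of (1) satisfies $\int\nabla V\cdot\overline D\,d\nu=0$. The integrand is nonpositive, so it vanishes $\nu$-almost surely. The portmanteau theorem yields (2). ∎

### C. A robust invariant σ-algebra

We turn to Theorem 3. First suppose that $K1$ is not constant. We use a noisy variant of the degree process of [4]. Take $\mathcal A=\{0,1\}$, $\rho=1/2$, uniform mutations, and interactions that always produce state $1$. Equation (1) is affine and exponentially stable, with $\theta_0^*=1/4$, and it has a quadratic Lyapunov function as required. All solutions of (4) converge to $p_0=1/(2+2K1)$. Jensen's inequality gives $\int p_0>1/4$, and Lemma 1 proves the theorem in this case.

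From now on, $K1=1$. By connectivity, $\bar K=(K+\dots+K^l)/l$ satisfies Doeblin's condition. So $K$ has a unique invariant probability $\pi$, whose density is bounded above and away from zero, and
$$\bar K^jh\to\pi(h)\quad\text{in }L^\infty,\text{ uniformly over }\|h\|_\infty\le1.\tag{5}$$
**In the rest of Section V, inner products, $L^2$ norms, and conditional expectations refer to $\pi$.**

The *gain* of a pattern $z=f(Kz)$ is the maximum of the operator norm of $Df$ on the closed convex hull of the essential range of $z$. By Theorem 1, we can fix $L$ larger than the gain of some nonconstant pattern. Call a pattern *admissible* if it has gain less than $L$ for some $f$. Concatenations of admissible patterns are admissible.

**Lemma 2.** *There are an admissible pattern $z$ and $\gamma_0>0$ such that $\mathcal F=\mathcal I(z)$ has the following properties.*

1. *Every admissible pattern is $\mathcal F$-measurable. In particular, $\mathcal F$ is nontrivial.*
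2. *Every invariant $\mathcal H$ with $\|(I-E_{\mathcal H})Kz\|<\gamma_0$ contains $\mathcal F$.*

*Proof:* Choose countably many admissible patterns whose coordinates are dense among the coordinates of all admissible patterns. Let $\mathcal H_k$ be the invariant σ-algebra generated by the first $k$, and let $\mathcal H_\infty=\bigvee_k\mathcal H_k$. For large $k$, compactness gives $L\|K(E_{\mathcal H_\infty}-E_{\mathcal H_k})\|<1$. Any admissible $x=f(Kx)$ satisfies
$$\|x-E_{\mathcal H_k}x\|\le\|f(Kx)-f(KE_{\mathcal H_k}x)\|\le L\|K(E_{\mathcal H_\infty}-E_{\mathcal H_k})\|\,\|x-E_{\mathcal H_k}x\|.$$
Hence $x$ is $\mathcal H_k$-measurable. The concatenation $z=f(Kz)$ of the first $k$ patterns satisfies item 1.

Consider the compact operator $A=Df(Kz)K$. Let $\Pi$ be its real spectral projection for the eigenvalues of modulus at least one. We claim that the range of $\Pi$ consists of $\mathcal F$-measurable functions. If the range is nonzero, arrange a basis as the columns of a matrix-valued function $h$. Then
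$$h=Df(Kz)(Kh)\Gamma$$
for a matrix $\Gamma$ of spectral radius at most one. In particular, $h$ is bounded. Given $\epsilon>0$, we can choose the basis so that $\|\Gamma\|\le1+\epsilon$. For $t>0$, the pair $(z,th)$ is a pattern for the polynomial map
$$(y,y')\mapsto(f(y),Df(y)y'\Gamma).$$
Its gain is at most $1+\epsilon$ times that of $z$, plus $O(t)$. For small $\epsilon$ and then small $t$, it is admissible. Item 1 proves the claim.

Suppose that item 2 fails. There are then invariant $\mathcal H_j\not\supseteq\mathcal F$, with conditional expectations $E_j$, such that $\|(I-E_j)Kz\|\to0$. The bounded functions $h$ with $\|(I-E_j)h\|\to0$ form a unital algebra closed under $K$. Since $\mathcal I(Kz)=\mathcal F$, we get $E_j\to I$ strongly on $L^2(\mathcal F)$. Therefore
$$h_j:=(I-E_j)z\to0,\qquad\|(I-E_j)\Pi\|\to0.$$

Put $A_j=Df(KE_jz)K$. Since $K:L^2\to L^\infty$ is bounded, $A_j\to A$ in norm, and Taylor's formula at $KE_jz$ gives
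$$h_j=(I-E_j)A_jh_j+O(\|h_j\|^2).$$
Also $(I-E_j)A_jE_j=0$. Iterating a fixed number $k$ of times yields
$$h_j=(I-E_j)A_j^kh_j+O(\|h_j\|^2).$$
Choose $k$ with $\|A^k(I-\Pi)\|\le1/2$. Then $\|(I-E_j)A_j^k\|\le1/2+o(1)$, so $h_j=0$ for large $j$. This gives $\mathcal H_j\supseteq\mathcal I(z)$, a contradiction. ∎

### D. A feedback law that agents can compute

Let $K_0$ be the restriction of $K$ to the mean-zero subspace $L_0^2(\mathcal F)$. Let $S$ be the sum of the eigenspaces of $K_0K_0^*$ with eigenvalue at least $\lambda>0$. Choose $\lambda$ so small that $Kz-\pi(z)$ is within $\gamma_0/2$ of a tuple of elements of $S$. The dimension $N$ of $S$ is finite, and it is positive by Lemma 2.

By (5) and the Fredholm alternative, $I-K_0$ is invertible. On $S$, define
$$Z=(I-K_0)^{-1}K_0^*(K_0K_0^*)^{-1},\qquad\text{so that}\quad K(I-K)Z=I.$$
The range of $Z$ consists of bounded functions, since $K$ and $K_0^*$ map $L^2$ into $L^\infty$.

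Let $\mathcal M$ be the set of orthogonal $N$-tuples in $S$ whose members all have norm $R/\sqrt N$. Fix $R>0$ so small that $\|Zw\|_\infty\le1/8$ for all $w\in\mathcal M$. For $y\in(L^2)^N$, put
$$\psi(y)=R^{-1}\max_{w\in\mathcal M}\langle y,w\rangle-(1-\gamma)\|y\|.$$
This function is $2$-Lipschitz and satisfies $\psi(y)\le\gamma\|y\|$, with equality on positive multiples of $\mathcal M$.

If $\psi(y)>0$, a maximizer $w$ satisfies $\big\|y/\|y\|-w/R\big\|<\sqrt{2\gamma}$. Each unit vector of $S$ is then within $\sqrt{2N\gamma}$ of the span of the $y_i$. By Lemma 2, we can fix $0<\gamma\le1/(8N)$ such that
$$\psi(y)>0,\ y\text{ bounded}\quad\Longrightarrow\quad\mathcal I(y)\supseteq\mathcal F.\tag{6}$$

On $\{\psi>0\}$, the matrix of inner products of $y$ with an orthonormal basis of $S$ has least singular value at least $\|y\|/(2\sqrt N)$. The maximizer $w(y)$ is therefore unique, and is given by the orthogonal polar factor of this matrix. It is smooth there, with derivative $O(1/\|y\|)$.

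For $0<\epsilon\le1$, define
$$\chi(y)=\min\Big\{1,\Big(\frac{4\psi(y)}{\epsilon\gamma R}-1\Big)_+\Big\},\qquad\Phi(y)=\chi(y)w(y),$$
with $\Phi=0$ where $\psi\le0$. The map $\Phi$ is globally Lipschitz, and $\|\Phi\|\le R$. Finally, put
$$r=\gamma R/8,\qquad\mathcal U=\{y:\operatorname{dist}(y,\mathcal M)\le r\},\qquad Y=\{Kx:\ x:[0,1]\to[-1,1]^N\}.$$
The set $Y$ is compact in $L^2$.

The next lemma says that the equation $\dot y=\Phi(y)-y$ keeps $\mathcal U$ with a margin independent of $\epsilon$, while a push of size $\epsilon$ suffices to enter $\mathcal U$. The *defect* of a path on $[0,T]$ for a vector field $H$ is
$$\sup_{t\le T}\Big\|y(t)-y(0)-\int_0^tH(y(t'))\,dt'\Big\|.$$

**Lemma 3.** *There are $\zeta_0\in(0,1]$ and $C_0$, independent of $\epsilon\le r/(4R)$, such that the following hold for piecewise constant paths.*

1. *If $y(0)\in\mathcal U$ and the defect on $[0,1]$ for $\Phi(y)-y$ is at most $\zeta_0$, then $y(1)\in\mathcal U$.*
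2. *There are an integer $1\le T\le C_0+\log(1/\epsilon)$ and $\zeta_\epsilon\in(0,\zeta_0]$ with this property. Let $y(0)\in Y$, and let $w_0$ maximize $\langle y(0),\cdot\rangle$ on $\mathcal M$. If the defect on $[0,T]$ for $\Phi(y)-y+\epsilon w_0$ is at most $\zeta_\epsilon$, then $y(T)\in\mathcal U$.*

*Proof:* See Appendix B. ∎

Agents do not know their positions in $[0,1]$, so they cannot evaluate $\Phi$ directly. They can, however, estimate tree polynomials by sampling neighbors.

**Lemma 4.** *The map $Z\Phi:Y\to(L^2)^N$ is a uniform limit of tuples of tree polynomials.*

*Proof:* Write $y\sim y'$ if $\pi(g(y))=\pi(g(y'))$ for all tree polynomials $g$. We first show that, for every tuple $g$, the continuous function
$$\Delta_g(y)=\|g(y)-Z\Phi(y)\|$$
is constant on equivalence classes.

If $y\sim y'$, the assignment $g(y)\mapsto g(y')$ extends to a unitary map $U:L^2(\mathcal I(y))\to L^2(\mathcal I(y'))$ commuting with $K$. It preserves the joint moments of tree polynomials, and hence their joint laws. By approximation, it preserves the joint law of every finite family of functions. In particular, it is multiplicative on bounded functions.

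If $\psi\le0$ at both points, then $\Delta_g(y)=\Delta_g(y')$ follows at once. Otherwise, assume by symmetry that $\psi(y)>0$. By (6), $Uz$ is defined, and it is an admissible pattern. Thus $U$ maps $L^2(\mathcal F)$ onto $L^2(\mathcal F')$, where $\mathcal F'=\mathcal I(Uz)\subseteq\mathcal F$.

The restrictions of $K$ to these two spaces are unitarily equivalent, so their Hilbert–Schmidt norms are equal. Hence $K(E_{\mathcal F}-E_{\mathcal F'})=0$. Consequently $z=f(KE_{\mathcal F'}z)$ is $\mathcal F'$-measurable, and $\mathcal F'=\mathcal F$.

It follows that $U$ restricts to a unitary operator on $L_0^2(\mathcal F)$ commuting with $K_0$, and therefore with $K_0^*$. It preserves $S$ and $\mathcal M$ and commutes with $Z$. Since $Uy=y'$, we obtain $Z\Phi(y')=UZ\Phi(y)$, and so $\Delta_g(y')=\Delta_g(y)$.

Now fix $\delta>0$. By (6), each $y\in Y$ admits $g$ with $\Delta_g(y)<\delta$; take $g=0$ if $\Phi(y)=0$. By compactness, finitely many tuples $g_i$ suffice. Normalize the functions $(\delta-\Delta_{g_i})_+$ to a partition of unity $\omega_i$. Then
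$$\Big\|\sum_i\omega_i(y)g_i(y)-Z\Phi(y)\Big\|\le\delta\qquad\forall y\in Y.$$
Each $\omega_i$ is continuous and constant on equivalence classes. By the Stone–Weierstrass theorem, it is a uniform limit of polynomials in the quantities $\pi(g(y))$. By (5), these quantities are uniform limits of the tree polynomials $\bar K^jg(y)$. ∎

### E. Construction of the PIN model

The state of an agent is $a\in\{-1,1\}^{N+J}$. Its first $N$ coordinates are *spins*, and the others are *registers*. Each register $j$ has a source set $B_j$, which is either a single spin or a set of earlier registers. Associate with it the tree polynomial
$$g_j(y)=y_i\ \text{ if }B_j=\{i\},\ i\le N;\qquad g_j(y)=K\prod_{k\in B_j}g_k(y)\ \text{ otherwise}.$$
For a function $G$ of the registers and $y\in Y$, let $\bar G(y)(s)$ be its mean when the registers are independent with means $g_j(y)(s)$.

Every tree polynomial equals $\bar G$ for some system of registers and some multilinear $G$. Indeed, sums and products are obtained from disjoint systems of registers, and an application of $K$ requires one new register per monomial.

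Average such a $G$ over many disjoint copies of its registers, and truncate to $[-1/8,1/8]$. By Chebyshev's inequality, the resulting mean approaches the truncated tree polynomial uniformly. Truncation cannot increase the distance to $Z\Phi$. So Lemma 4 gives, for each $\delta>0$, registers and a function $G$ with values in $[-1/8,1/8]^N$ such that
$$\|K(I-K)\bar G(y)-\Phi(y)\|\le\delta/2\qquad\forall y\in Y.\tag{7}$$
For each spin $i$, include two further registers $i',i''$ with source $\{i\}$, and put $\Xi(a)=\sum_ia_{i'}a_{i''}$. Then $\bar\Xi(y)=|y|^2$.

Let $1/\beta\ge2$ be an integer, and let $\rho=1-\beta^2$. A mutation resamples the whole state uniformly. When an agent in state $a$ interacts with a neighbor in state $a'$, it does one of the following.

- With probability $1-\beta$, it picks a uniform register $j$ and sets it to $\prod_{k\in B_j}a'_k$.
- With probability $\beta$, it resamples its spins independently, with means $G_i(a)-G_i(a')$.

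This is a noisy PIN model. The difference in the second rule has mean zero in a homogeneous population, which makes the mean-field ODE stable.

**Lemma 5.** *This model satisfies item 1 of Theorem 3, and $\sum_a\theta_a^*\Xi(a)=0$.*

*Proof:* Use the linear coordinates $q_B=\sum_a\theta_a\prod_{j\in B}a_j$, where $q_\emptyset=1$. For $B\ne\emptyset$, equation (1) reads
$$\dot q_B=-\beta^2q_B+\frac{\rho(1-\beta)}J\sum_{j\in B,\,j>N}(q_{B\setminus\{j\}}q_{B_j}-q_B)+\rho\beta\,\mathbf 1\{B\text{ contains a spin}\}(H_B-q_B).$$
Here $H_B$ is a polynomial in the moments of the registers alone, and $H_{\{i\}}=0$ for each spin $i$.

List the single spins first, then the register sets in increasing order of $\sum_{j\in B}2^j$, and then the remaining sets by cardinality. Each equation has the form
$$\dot q_B=-c_Bq_B+(\text{a polynomial in earlier coordinates}),\qquad c_B>0.$$
By induction there is a unique equilibrium $\theta^*$, and $|\theta(t)-\theta^*|\le Ce^{-ct}|\theta(0)-\theta^*|$ on the simplex. At equilibrium $q_{\{i\}}=0$, and hence $q_{\{i',i''\}}=0$.

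Finally, set $V(\theta(0))=2\int_0^{t_0}|\theta(t)-\theta^*|^2dt$. Its derivative along (1) is $2|\theta(t_0)-\theta^*|^2-2|\theta(0)-\theta^*|^2$, which has the required bound for large $t_0$. ∎

### F. Proof of Theorem 3

For a profile $p$, write $p[G]=\sum_ap_aG(a)$. Let $\sigma$ be its vector of spin means, and put $y=K\sigma\in Y$. We measure *slow time* in units of $n/\beta$ steps.

Besides the original chain, we use a *tilted* chain. Given the initial configuration, choose $w_0$ as in Lemma 3. Whenever agent $u$ resamples its spins in an interaction, add to their means the Lebesgue average of $\epsilon(I-K)Zw_0$ over $I_u$. Each mean changes by at most $\epsilon/4$. Steps 1 to 3 apply to both chains, uniformly in the initial configuration.

*Step 1: the slow drift.* In the original chain,
$$\frac n\beta\,\mathbb E[\Delta\sigma\mid\text{past}]=\rho\big\{(K_n1)(p[G]-\sigma)-K_np[G]\big\}-\beta\sigma.$$
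Since $K:L^1\to L^\infty$ is bounded,
$$\frac n\beta\,\mathbb E[\Delta y\mid\text{past}]=K(I-K)p[G]-y+O(\beta)+o(1).\tag{8}$$
In the tilted chain, the right side has the additional term $\epsilon w_0$.

Let $M$ be the martingale part of $y$. A step changes $y$ by $O(1/n)$, and does so with probability at most $2\beta$. The conditional variances up to slow time $t$ therefore sum to $O(t/n)$. These constants do not depend on $\epsilon$, $\beta$, or the registers.

We use the following consequence of [15, Theorem 3.4]. A Hilbert-space martingale starting at zero, with increments bounded by $a$ and total conditional variance at most $v$, satisfies
$$\mathbb P(\sup\|M\|\ge\zeta)\le2\exp\Big(-\frac{\zeta^2}{2v+2a\zeta/3}\Big).$$
Hence, for some $c_1>0$ depending only on $K$ and $N$,
$$\mathbb P\Big(\sup_{t'\le t}\|M(t')\|\ge\zeta\Big)\le2e^{-c_1n\zeta^2/t},\qquad\zeta\le1\le t.\tag{9}$$

*Step 2: choice of parameters.* Put $b=c_1\zeta_0^2/4$. Fix $\epsilon\le r/(4R)$ so small that the time $T$ of Lemma 3 satisfies
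$$2N\epsilon^2T<b.\tag{10}$$
On $\mathcal U$ we have $\|y\|\ge R-r$, so $\int|y|^2ds\ge c_2$ for some $c_2>0$. Fix $\delta\le\min\{\zeta_\epsilon/(4T),c_2/2\}$, and then fix registers and $G$ satisfying (7). Only $\beta$ remains to be chosen.

*Step 3: accuracy of the registers.* Call a profile *accurate* if
$$\|K(I-K)p[G]-\Phi(y)\|\le\delta,\qquad\Big|\int(p[\Xi]-|y|^2)\,ds\Big|\le\delta.\tag{11}$$
Both left sides are continuous on the compact space $\mathscr P$.

For the model with $\beta=0$, the flow (4) keeps $\sigma$ fixed, and the moments of register sets obey
$$\dot q_B=\frac1J\sum_{j\in B}(q_{B\setminus\{j\}}Kq_{B_j}-q_B).$$
Induction in the order used in Lemma 5 shows that $q_B\to\prod_{j\in B}g_j(y)$ in $L^\infty$, uniformly in the initial profile. By (7), there is an integer time $\tau\ge1$ after which both left sides of (11) are at most $3\delta/4$.

The profile drifts of our two chains differ from the field for $\beta=0$ by $O(\beta)+o(1)$ in $L^1$. Apply Lemma 1 to that field with horizon $2\tau$. It gives $c>0$, *independent of $\beta$*, such that for all small $\beta$ and large $n$,
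$$\mathbb P\big(\text{all profiles at steps }k+\tau n,\dots,k+2\tau n\text{ are accurate}\mid\text{past at step }k\big)\ge1-e^{-cn}.\tag{12}$$
In particular, the $\mu_n$-probability of accuracy tends to one.

Divide the steps into windows of length $\tau n$, and call a window bad if it contains an inaccurate profile. Fix an integer $k_0\ge b/c$. By (12), any $k_0$ specified windows of equal parity, other than the first window, are all bad with probability at most $e^{-bn}$. The number of windows up to slow time $T$ does not depend on $n$. By a union bound, outside an event of probability $O(e^{-bn})$, the slow time spent at inaccurate profiles is at most $(2k_0+1)\tau\beta$.

Outside this event, (8) shows that the defect of $y$ on $[0,t]$, $t\le T$, for the corresponding field of Lemma 3 is at most
$$T\delta+C\beta\big(T+(2k_0+1)\tau\big)+o(1)+\sup_{t'\le t}\|M(t')\|,$$
with $C$ independent of $\beta$. Fix $\beta$ so small that, for large $n$, this is at most
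$$\zeta_\epsilon/2+\sup_{t'\le t}\|M(t')\|.\tag{13}$$
All choices depend only on $K$.

*Step 4: exit and entrance.* By (9), (13), and Lemma 3, the original chain started with $y(0)\in\mathcal U$ has $y(1)\notin\mathcal U$ with probability $O(e^{-bn})$. Applying this $T$ times gives, uniformly over such initial configurations,
$$\mathbb P(y(T)\notin\mathcal U)=O(e^{-bn}).\tag{14}$$

For the same reasons, the tilted law $\mathbb Q$ satisfies $\mathbb Q(y(T)\in\mathcal U)\ge1/2$ from every initial configuration, when $n$ is large. The relative entropy of one tilted spin with respect to its original law is at most $(\epsilon/4)^2/(1-1/16)\le\epsilon^2$. The expected number of spin-resampling interactions is at most $Tn$. The chain rule thus gives $\mathrm{KL}(\mathbb Q\|\mathbb P)\le N\epsilon^2Tn$.

The entropy inequality $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$ now yields, from every initial configuration,
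$$\mathbb P(y(T)\in\mathcal U)\ge\tfrac14e^{-2N\epsilon^2Tn}.\tag{15}$$

*Step 5: stationarity.* Under $\mu_n$, the events $\{y(0)\notin\mathcal U,\ y(T)\in\mathcal U\}$ and $\{y(0)\in\mathcal U,\ y(T)\notin\mathcal U\}$ have equal probability. By (10), (14), and (15),
$$\mu_n\{y\notin\mathcal U\}=O\big(e^{-(b-2N\epsilon^2T)n}\big)\to0.$$
With probability tending to one, the stationary profile is therefore accurate and has $y\in\mathcal U$. In that case,
$$\sum_a\theta_a(\mathbf x)\Xi(a)=\int p[\Xi]\,ds\ge c_2-\delta\ge c_2/2.$$
By Lemma 5, this linear functional vanishes at $\theta^*$. Item 2 follows with $\kappa=c_2/(2|\Xi|)$. ∎

## VI. Conclusion

For networks with a connected bounded limit kernel, collapsibility is exactly the condition under which the stationary invariance principle of [1] holds for all noisy PIN models. It coincides with total mixing in the undirected case and is strictly weaker in the directed case.

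The proof of Theorem 3 uses compactness and gives no explicit bound on the number of states. We have not classified kernels that fail the connectivity condition, nor networks without a bounded limit kernel.

## Appendix A. Proof of Lemma 1

Since $K$ is compact and profiles are uniformly bounded, $F$ is weakly continuous on $\mathscr P$. Consider piecewise continuous paths $p_j:[0,T]\to\mathscr P$ such that $p_j(0)\to p_0$ weakly and
$$\sup_{t\le T}\Big|p_j(t)-p_j(0)-\int_0^tF(p_j(t'))\,dt'\Big|_*\to0.\tag{16}$$
The integrals are uniformly Lipschitz in $t$. By the Arzelà–Ascoli theorem, every subsequence of $(p_j)$ has a uniformly convergent subsequence. Its limit solves the integral form of (4), so it is Lipschitz in $L^\infty$ and equals $\varphi_tp_0$ by uniqueness. Hence $p_j(t)\to\varphi_tp_0$ uniformly in $t$.

Applied to exact solutions, this proves item 1. Together with compactness of $\mathscr P$, it also gives $\delta_1>0$ such that any path for which the quantity in (16) is at most $\delta_1$ stays within $\delta$ of the solution with the same initial value.

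For the path $p(\lfloor nt\rfloor)$ in item 2, that quantity is at most
$$T\delta'+O(1/n)+\max_{k\le nT}|M(k)|_*,$$
where $M$ is the martingale part of $p$. Each $\langle h_i,M\rangle$ has increments at most $4/n$, and is therefore bounded by $4T$. The tail of the series defining $|M|_*$ is thus uniformly small. Azuma's maximal inequality, applied to the finitely many remaining terms, proves item 2.

For item 3, start the chain in stationarity. The profiles $p(0)$ and $p(\lfloor nt\rfloor)$ have the same law, and item 2 gives $|p(\lfloor nt\rfloor)-\varphi_tp(0)|_*\to0$ in probability. Item 1 allows us to pass to the limit. ∎

## Appendix B. Proof of Lemma 3

*Item 1.* Within distance $2r$ of $\mathcal M$ we have $\psi\ge\gamma R/2$, so $\Phi=w$ there for every $\epsilon$. There is therefore $L_0$, independent of $\epsilon$, such that
$$\|\Phi(y)-\Phi(\bar y)\|\le L_0\|y-\bar y\|\qquad\text{for all }\bar y\in\mathcal U\text{ and all }y.$$
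Indeed, use the derivative bound on $w$ when $\|y-\bar y\|\le r$, and the bound $\|\Phi\|\le R$ otherwise.

If $w_0$ maximizes $\langle y_0,\cdot\rangle$ on $\mathcal M$, then it is a nearest point of $\mathcal M$ to $y_0$. It is also a maximizer for every nonnegative combination of $y_0$ and $w_0$. For $y_0\in\mathcal U$, the exact solution is consequently
$$\bar y(t)=w_0+e^{-t}(y_0-w_0).$$
It stays in $\mathcal U$ and is within $r/e$ of $w_0$ at time one. Gronwall's inequality gives $\|y(1)-\bar y(1)\|\le\zeta_0e^{L_0+1}$. Choose $\zeta_0$ to make this at most $r/2$.

*Item 2.* By the same observation, the exact forced solution is $\bar y(t)=e^{-t}y_0+\alpha(t)w_0$, where
$$\dot\alpha=\chi(\bar y)+\epsilon-\alpha,\qquad\alpha(0)=0.$$
Thus $\epsilon(1-e^{-t})\le\alpha(t)\le1+\epsilon$. Since $\|y_0\|\le\sqrt N$,
$$\psi(\bar y(t))\ge\epsilon(1-e^{-t})\gamma R-2\sqrt N e^{-t}.$$
Hence $\chi(\bar y(t))=1$ for all $t\ge\log(1/\epsilon)+C$, where $C$ is independent of $\epsilon$ and $y_0$. From then on, $\alpha$ converges to $1+\epsilon$ at unit exponential rate.

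So there is an integer $1\le T\le C_0+\log(1/\epsilon)$, independent of $y_0$, such that
$$\|\bar y(T)-w_0\|\le\epsilon R+r/4\le r/2.$$
The map $\Phi$ is globally Lipschitz. By Gronwall's inequality, a sufficiently small $\zeta_\epsilon$ ensures $\|y(T)-\bar y(T)\|\le r/2$, and then $y(T)\in\mathcal U$. ∎
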